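\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A short proof of the universality of wide correlators
in regular one-cut random matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the known theorem that the wide
connected correlators of the orthogonal, unitary and symplectic ensembles are
universal at large $N$ and have a $1/N$-expansion given by an explicit
recursion. The potential is a polynomial with a regular one-cut density, and
any $\beta>0$ is allowed. The existence of the expansion is proved, without
large deviations, energy estimates or bounds on the partition function. For
several cuts we give only the algebraic solution of the loop equation.
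\end{abstract}

\section{Introduction}

The connected correlators of a large random matrix at widely separated points
retain very little of the potential. For the unitary ensemble this was found by
Ambj{\o}rn, Jurkiewicz and Makeenko \cite{AJM} and by Br\'ezin and Zee
\cite{BZ}, and a scheme for the higher orders was given in \cite{ACKM}.
Beenakker obtained the two-level correlator in all three symmetry classes
\cite{B}. Itoi extended to these classes the universality of the multi-level
correlators for one cut, and the algorithm for an arbitrary order in $1/N$
\cite{I}. Such algorithms were later organized as the topological recursion
\cite{E,CE}.

The loop equation calculations in these works assume that the expansion exists
and can be differentiated with respect to the potential. Most of a complete
proof goes into removing this assumption. Johansson treated the Gaussian
fluctuations for all $\beta$ \cite{J}, and Borot and Guionnet established the
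full expansion \cite{BG}. Their proof uses a large deviation principle for the
extreme eigenvalues, a truncated ensemble with boundary terms, concentration
bounds taken from \cite{BPS}, and a continuous inverse of the linearized loop
operator, with which the bounds are successively improved. Later accounts
\cite{G,DLP} streamline the last step. They still rest on a concentration
theorem, a large deviation principle and an inversion lemma.

Here we prove Itoi's results, including the existence of the expansion, for
polynomial potentials with a regular one-cut density. The proof has three steps.
\begin{enumerate}
\item The conditional law of a \emph{single} eigenvalue and a partial fraction
expansion give all the probabilistic input. This replaces both the
concentration theorem and the large deviation principle.
\item One explicit change of variables gives the loop equation already solved,
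in the form $W=S+N^{-1}\mathcal Q(W)$, with no boundary terms.
\item Iterating this equation gives the expansion and the order of every
connected correlator in a single induction.
\end{enumerate}
Universality is then a residue calculation. The potential is never varied, and
beyond calculus we use only the classical formulas and inequalities of Cauchy,
Poisson and Harnack.

The main simplification is the first step, which combines two earlier ideas.
Ameur used Lagrange polynomials and the maximum principle to confine the planar
Coulomb gas \cite{Am}; see also \cite{AMR,Th}. Blatt and Totik controlled the
zeros of a polynomial through lower bounds on its derivative at those zeros
\cite{Bl,To}. The kernel in the second step is the known inverse of the loop
operator \cite{I,BG}, which we build into the change of variables. Repeated
substitution in the loop equation is the method of \cite{BG}, and the closest
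form to ours, for moments, is in \cite{DLP}. The residue formula of Section 4 is
the planar case of the recursion of \cite{E}. No result of these papers is
needed in our proofs.

\section{A rough bound on the resolvent}

Let $\beta>0$, and let $V$ be a real polynomial of positive even degree with
positive leading coefficient. We write $\av{\cdots}$ for the average with the
density
\[
P(\lambda_1,\dots,\lambda_N)=Z^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta
\prod_i e^{-NV(\lambda_i)}
\]
on $\mathbb R^N$, and $\av{\cdots}_c$ for a joint cumulant. The orthogonal,
unitary and symplectic ensembles have $\beta=1,2,4$. For non-real arguments and
$l\ge1$, the $l$-level correlator is
\[
G(z_1,\dots,z_l)=N^{l-2}\av{R(z_1)\cdots R(z_l)}_c,\qquad
R(z)=\sum_{i=1}^N\frac1{z-\lambda_i}.
\]
We call $V$ \emph{regular one-cut} if it satisfies the following two standard
conditions.
\begin{itemize}
\item[(A)] There are a probability density $\rho$ on an interval $[x_1,x_2]$,
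called the cut, and a polynomial $M$, positive on the cut, such that
\begin{equation}\label{G0}
G_0(z):=\int\frac{\rho(x)\,dx}{z-x}=\frac{V'(z)-M(z)\sigma(z)}{\beta}.
\end{equation}
Here $\sigma(z)=\sqrt{(z-x_1)(z-x_2)}\sim z$ at infinity.
\item[(B)] Put $g(z)=\int\log|z-x|\,\rho(x)dx$. After a constant is added to
$V$, the function $U=V-\beta g$ vanishes on the cut and is positive on the rest
of $\mathbb R$.
\end{itemize}
Section 6 compares these with the assumptions of \cite{I}. By (\ref{G0}), $\rho$
is bounded. Hence $g$ is continuous and bounded below on $\mathbb C$. It is
harmonic off the cut, and $g(z)-\log|z|\to0$ at infinity.

Fix a compact interval $I_0$ containing the cut in its interior. Put
$\psi(z)=\prod_i(z-\lambda_i)$, and let $\Omega$ be the event that
\[
\lambda_i\in I_0\quad\text{and}\quad
|\psi'(\lambda_i)|\ge e^{Ng(\lambda_i)-\sqrt N}\qquad\text{for all }i.
\]
We shall show that
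\begin{equation}\label{rough}
\operatorname{Prob}(\Omega^c)=O(Ne^{-\beta\sqrt N}),\qquad
R(z)-NG_0(z)=O(\sqrt N)\ \text{ on }\Omega,
\end{equation}
locally uniformly for $z\notin I_0$. The implied constants never depend on $N$
or on the eigenvalues.

For the first estimate, fix $\lambda_2,\dots,\lambda_N$ and put
$\psi_1(z)=\prod_{j\ge2}(z-\lambda_j)$. The conditional density of $\lambda_1$
is $P_1=\kappa|\psi_1|^\beta e^{-NV}$, where $\kappa$ is a normalization
constant. We write it in two ways:
\begin{equation}\label{cond}
P_1=\kappa\,|\psi_1e^{-Ng}|^\beta e^{-NU}=f\,e^{-\beta g-NU},\qquad
f(z)=\kappa\,|\psi_1(z)e^{-(N-1)g(z)}|^\beta .
\end{equation}
The function $f$ is continuous on the Riemann sphere, $f(\infty)=\kappa$, and
$\log f$ is subharmonic off the cut, infinity included. Since $\int P_1=1$ and
$U=0$ on the cut, we have $\int_{x_1}^{x_2}f\,dx=O(1)$. Map the unit disc onto
the complement of the cut by
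\[
z(u)=\frac{x_1+x_2}2+\frac{x_2-x_1}4\Big(u+\frac1u\Big).
\]
Then $|1-u^2|f(z(u))$ is subharmonic in the disc and continuous up to the
boundary. Its mean on the unit circle is
$\frac4{\pi(x_2-x_1)}\int_{x_1}^{x_2}f\,dx=O(1)$. Bounding it by its Poisson
integral gives $f(z(u))=O((1-|u|)^{-2})$. In particular $\kappa=O(1)$, and
$f=O(1)$ on $\mathbb R\setminus I_0$.

The second form of $P_1$ now gives $P_1=O(e^{-NU})$ outside $I_0$. There $U$ has
a positive lower bound, and $e^{-U}$ is integrable, so the probability that
$\lambda_1\notin I_0$ is exponentially small in $N$. The first form gives
$P_1=O(e^{-\beta\sqrt N})$ on the part of $I_0$ where
$|\psi_1|<e^{Ng-\sqrt N}$. Since $\psi'(\lambda_1)=\psi_1(\lambda_1)$, summing
over the $N$ eigenvalues proves the first estimate in (\ref{rough}).

For the second estimate, we compare $\psi$ with $T(z)=\prod_{j=1}^N(z-y_j)$,
where the points $y_j$ of the cut are defined by $\int_{x_1}^{y_j}\rho=j/N$. The
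distribution functions of $\sum_j\delta_{y_j}$ and $N\rho$ differ by at most
one. Integration by parts therefore gives, for Lipschitz $\phi$,
\[
\Big|\sum_j\phi(y_j)-N\int\phi\rho\,dy\Big|\le\int_{x_1}^{x_2}|\phi'|\,dy .
\]
The choice $\phi(y)=1/(z-y)$ shows that $T'/T-NG_0=O(1)$ locally uniformly off
the cut. Next take $\phi(y)=\log\max(|x-y|,1/N)$ with $x\in I_0$. Then
$\int|\phi'|\le2\log N+O(1)$ and $N\int\phi\rho\le Ng(x)+2\max\rho$, so that
$T(x)=O(N^2e^{Ng(x)})$. On $\Omega$ it follows that
\[
\frac{T(z)}{\psi(z)}
=1+\sum_i\frac{T(\lambda_i)}{\psi'(\lambda_i)(z-\lambda_i)}
=1+O\Big(\frac{N^3e^{\sqrt N}}{\operatorname{dist}(z,I_0)}\Big).
\]
The function $h=\log|T/\psi|$ is harmonic on the sphere outside $I_0$ and
vanishes at infinity. For fixed $\delta>0$ and large $N$, it is at most
$2\sqrt N$ on the domain $\operatorname{dist}(z,I_0)>\delta$. Harnack's
inequality for $2\sqrt N-h$ shows that $h=O(\sqrt N)$ locally uniformly. The same
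bound then holds for its derivative $2\partial_zh=T'/T-R$. This completes the
proof of (\ref{rough}).

\section{The loop equation}

Choose $I_0$ so close to the cut that $M>0$ on a compact interval $I$ containing
$I_0$ in its interior. Let $\chi$ be smooth, supported in $I$, and equal to one
near $I_0$. For arguments outside $I$, put
\[
\xi(z)=\sum_i\frac{\chi(\lambda_i)}{z-\lambda_i}-NG_0(z),\qquad
W(z_1,\dots,z_l)=\av{\xi(z_1)\cdots\xi(z_l)}_c .
\]
All estimates below are locally uniform in $\mathbb C\setminus I$ in each
variable, and $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.

If random variables bounded by a power of $N$ agree on $\Omega$, then by
(\ref{rough}) they can be exchanged in any cumulant at a cost $O(N^{-\infty})$.
Up to this error we thus have, locally uniformly for non-real arguments,
\begin{equation}\label{GW}
G(z)=G_0(z)+N^{-1}W(z),\qquad
G(z_1,\dots,z_l)=N^{l-2}W(z_1,\dots,z_l)\quad(l\ge2).
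\end{equation}
Since $\xi=O(N)$ always and $\xi=O(\sqrt N)$ on $\Omega$, we also have
\begin{equation}\label{start}
W(z_1,\dots,z_l)=O(N^{l/2}).
\end{equation}

For a function $F$ of $w$, define
\begin{equation}\label{K}
K[F](z)=\frac1{\sigma(z)}\oint_C\frac{dw}{2\pi i}\,\frac{F(w)}{(z-w)M(w)} .
\end{equation}
The contour $C$ runs counterclockwise around $I$, so closely that the zeros of
$M$, the point $z$ and all other arguments $z_j$ lie outside it. Cauchy's
formula gives two rules:
\begin{itemize}
\item[(K1)] $K[F]=0$ if $F$ is holomorphic inside $C$.
\item[(K2)] $K[M\sigma\phi]=\phi$ if $\phi$ is holomorphic off $I$ and is
$O(w^{-2})$ at infinity.
\end{itemize}

We make the infinitesimal change of variables
$\lambda_i\to\lambda_i+\epsilon v(\lambda_i)$ with
\[
v(x)=\frac{\chi(x)}{N\sigma(z)\,(z-x)M(x)} .
\]
Precisely, let $J=(z_1,\dots,z_m)$ be a possibly empty list, put
$X=\sum_jt_j\xi(z_j)$, and integrate
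$\sum_i\partial_{\lambda_i}(v(\lambda_i)e^XP)$ over $\mathbb R^N$. The integral
vanishes, since $v$ has compact support and $|x|^\beta$ has a locally integrable
derivative. Hence
\begin{equation}\label{ibp}
\av{Ae^X}+\sum_jt_j\av{B_je^X}=0,
\end{equation}
where $B_j=\sum_iv(\lambda_i)\partial_{\lambda_i}\xi(z_j)$ and
\[
A=\sum_iv'(\lambda_i)
+\beta\sum_{i<k}\frac{v(\lambda_i)-v(\lambda_k)}{\lambda_i-\lambda_k}
-N\sum_iV'(\lambda_i)v(\lambda_i).
\]
Both $A$ and $B_j$ are $O(N)$ everywhere. Put $\gamma=\beta/2-1$. On $\Omega$,
taking residues at the $\lambda_i$ shows that
\[
A=\frac1NK\Big[\frac\beta2R^2+\gamma R'-NV'R\Big],\qquad
B_j=\frac1NK\Big[\frac{R(w)}{(w-z_j)^2}\Big].
\]
Also on $\Omega$, we have $R=NG_0+\xi$ with $\xi(w)=O(w^{-2})$ at infinity. By
(\ref{G0}),
\[
\frac\beta2R^2-NV'R
=\frac{N^2}{2\beta}\big(M^2\sigma^2-V'^2\big)-NM\sigma\xi+\frac\beta2\xi^2 .
\]
Rule (K1) removes the first term and (K2) evaluates the second. Therefore, on
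$\Omega$,
\begin{equation}\label{AB}
A=-\xi(z)+\gamma K[G_0']+\frac1NK\Big[\frac\beta2\xi^2+\gamma\xi'\Big],\qquad
B_j=K\Big[\frac{G_0(w)+\xi(w)/N}{(w-z_j)^2}\Big].
\end{equation}

Divide (\ref{ibp}) by $\av{e^X}$ and take the coefficient of $t_1\cdots t_m$.
For any $Y$, this coefficient in $\av{Ye^X}/\av{e^X}$ is the joint cumulant of
$Y,\xi(z_1),\dots,\xi(z_m)$. For $Y=\xi(w)^2$, we first write this weighted
second moment as a variance plus a squared mean. Inserting (\ref{AB}), we obtain
the loop equation
\begin{equation}\label{loop}
W=S+\frac1N\mathcal Q(W)+O(N^{-\infty}).
\end{equation}
Here $S(z)=\gamma K[G_0']$, $S(z,z_1)=K[G_0(w)/(w-z_1)^2]$, $S$ vanishes at
higher levels, and
\begin{align*}
\mathcal Q(W)(z,J)=K\Big[&\frac\beta2W(w,w,J)
+\frac\beta2\sum_{J'\sqcup J''=J}W(w,J')W(w,J'')\\
&+\gamma\,\partial_wW(w,J)+\sum_j\frac{W(w,J\setminus z_j)}{(w-z_j)^2}\Big].
\end{align*}
The sum over $J',J''$ runs over ordered pairs of complementary sublists.

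We solve (\ref{loop}) by iteration. Put
\[
W^{(0)}=0,\qquad W^{(r+1)}=S+N^{-1}\mathcal Q(W^{(r)}).
\]
At each level, $W^{(r)}$ is a polynomial in $1/N$. Its coefficients do not
involve $\chi$, and they are holomorphic off the cut because the contours can be
shrunk. By induction $W^{(r+1)}-W^{(r)}$ is divisible by $N^{-r}$, so each
coefficient is eventually independent of $r$. We claim that at every level $l$
\begin{equation}\label{iter}
W-W^{(r)}=O(N^{(l-r)/2}),\qquad W^{(r)}=O(N^{2-l}).
\end{equation}

For $r=0$ this is (\ref{start}). Suppose it holds for some $r$ at all levels.
Each term of $\mathcal Q$ at level $l$ is either linear, of level at most $l+1$,
or a product of two factors whose levels add up to $l+1$. The operations $K$ and
$\partial_w$ preserve locally uniform bounds on holomorphic functions. In a
product we replace one factor at a time, using that both $W$ and $W^{(r)}$ are
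$O(N^{k/2})$ at level $k$. This gives
\[
\mathcal Q(W)-\mathcal Q(W^{(r)})=O(N^{(l+1-r)/2}).
\]
Moreover $\mathcal Q(W^{(r)})=O(N^{3-l})$, since the linear terms have level at
least $l-1$ and the products are $O(N^{4-(l+1)})$. Dividing these two bounds by
$N$, and recalling that $S=0$ for $l\ge3$, proves (\ref{iter}) for $r+1$.

Since $r$ is arbitrary, $W$ has an asymptotic series in $1/N$. It contains no
power of $N$ above $N^{2-l}$, and it satisfies (\ref{loop}) order by order.
Translating by (\ref{GW}), we have proved the following.

\begin{theorem}
Let $\beta>0$ and let $V$ be a regular one-cut polynomial potential. For all
$l\ge1$ and $k\ge0$,
\[
G(z_1,\dots,z_l)=\sum_{n=0}^kN^{-n}G_n(z_1,\dots,z_l)+O(N^{-k-1})
\]
locally uniformly for non-real arguments. The coefficients are holomorphic off
the cut. The first, $G_0(z)$, is given by (\ref{G0}), and all others by
$G_n(z,J)=K[F_n(w,J)](z)$, where
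\begin{equation}\label{rec}
\begin{split}
F_n(w,J)={}&\frac\beta2G_{n-2}(w,w,J)
+\frac\beta2\sideset{}{'}\sum_{\substack{n'+n''=n\\J'\sqcup J''=J}}
G_{n'}(w,J')G_{n''}(w,J'')\\
&+\Big(\frac\beta2-1\Big)\partial_wG_{n-1}(w,J)
+\sum_j\frac{G_n(w,J\setminus z_j)}{(w-z_j)^2}.
\end{split}
\end{equation}
Coefficients of negative order are zero, and the primed sum omits the products
containing the one-point function $G_0(w)$.
\end{theorem}

Every coefficient on the right of (\ref{rec}) has a smaller sum of order and
level than $G_n(z,J)$. The recursion therefore reaches any order in finitely
many steps.

\section{Large $N$ limit}

We now evaluate the recursion at $n=0$. For two levels it reads
$G_0(p,q)=K[G_0(w)/(w-q)^2](p)$. The term $V'$ in (\ref{G0}) drops out by (K1),
and in the remaining term $M$ cancels:
\[
G_0(p,q)=-\frac1{\beta\sigma(p)}\oint_C\frac{dw}{2\pi i}
\frac{\sigma(w)}{(p-w)(w-q)^2}
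=\frac1{\beta\sigma(p)}\,\partial_q\frac{\sigma(q)}{p-q}-\frac1{\beta(p-q)^2}.
\]
The second equality comes from moving $C$ to infinity across $p$ and $q$.
Carrying out the derivative, we find
\begin{equation}\label{two}
\begin{split}
G_0(p,q)&=\frac{H(p,q)}{\beta\sigma(p)\sigma(q)}-\frac1{\beta(p-q)^2},\\
H(p,q)&=\frac{pq-\frac12(x_1+x_2)(p+q)+x_1x_2}{(p-q)^2},
\end{split}
\end{equation}
with $G_0(p,p)$ given by continuity. This is the formula of \cite{AJM,B,I}.

For $l\ge3$ put
$H(z_1,\dots,z_l)=\beta\,\sigma(z_1)\cdots\sigma(z_l)\,G_0(z_1,\dots,z_l)$. When
$n=0$ and $|J|\ge2$, the last sum in (\ref{rec}) is absorbed into the quadratic
sum by adding $1/(\beta(w-z_j)^2)$ to each factor $G_0(w,z_j)$. For $|J|=2$ this
also produces the product of the two added terms, which (K1) removes. Hence
\begin{equation}\label{res}
H(z,J)=\frac12\oint_C\frac{dw}{2\pi i}
\sum_{\substack{J'\sqcup J''=J\\J',J''\ne\emptyset}}
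\frac{H(w,J')H(w,J'')}{(z-w)M(w)(w-x_1)(w-x_2)} .
\end{equation}
Neither $\beta$ nor a square root remains.

We claim that $H(w,J)$ is rational in $w$, and that its only poles inside $C$
are at $x_1,x_2$, of order at most $|J|-1$. This is clear for $|J|=1$. If it holds
for shorter lists, the integrand of (\ref{res}) has poles inside $C$ only at the
edges, of order at most $(|J'|-1)+(|J''|-1)+1=|J|-1$. The two residues then
involve the Taylor coefficients of $1/((z-w)M(w))$ only up to order $|J|-2$.
They are rational in $z$, with poles at the edges of order at most $|J|-1$, which
proves the claim. The same induction shows that at level $l=|J|+1$ only the
derivatives of $M$ of order at most $l-3$ at the edges can occur.

For three levels the poles are simple. Since
$H(x_1,q)=(x_1-x_2)/(2(q-x_1))$, and likewise with $x_1$ and $x_2$ exchanged,
\begin{equation}\label{three}
G_0(p,q,r)=\frac{x_2-x_1}{4\beta\,\sigma(p)\sigma(q)\sigma(r)}
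\sum_{i=1}^2\frac{(-1)^i}{M(x_i)(p-x_i)(q-x_i)(r-x_i)} .
\end{equation}
We have thus established universality at every level.

\begin{theorem}
Let $\beta>0$ and let $V$ be a regular one-cut polynomial potential. The large
$N$ limit of the two-level correlator is (\ref{two}), which depends on $V$ only
through $x_1,x_2$. The limit of the three-level correlator is (\ref{three}). For
every $l\ge3$ the limit is $H(z_1,\dots,z_l)/(\beta\prod_j\sigma(z_j))$, where
$H$ is a rational function of the $z_j$, the edges $x_1,x_2$, and the numbers
$M^{(k)}(x_i)$ with $0\le k\le l-3$. This rational function is the same for all
such $V$ and all $\beta$.
\end{theorem}

The moments used in \cite{I} are $M_i^{(k+1)}=M^{(k)}(x_i)/k!$. With this
identification, (\ref{three}) is the three-level formula in the preprint of
\cite{I} except for its overall sign. The next section confirms the sign given
here.

\section{Gaussian ensemble}

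As a check, take $V(x)=x^2/2$ up to a constant. Then $M=1$ and
$\sigma(z)^2=z^2-2\beta$. The coefficient of $p^{-3}q^{-2}r^{-2}$ in
(\ref{three}) is $+2$. To compute it directly, note that $\tau=\sum_i\lambda_i$
is a standard normal variable independent of $\sum_i\lambda_i^2-\tau^2/N$. So $N$
times the joint cumulant of $\sum_i\lambda_i^2,\tau,\tau$ equals the joint
cumulant of $\tau^2,\tau,\tau$, which is $2$.

If $F$ is holomorphic off the cut and vanishes at infinity, then here
$K[F]=F/\sigma$. Equation (\ref{two}) gives $G_0(z,z)=\sigma^{-4}$, and the
recursion yields
\begin{align*}
G_1(z)&=\frac{\gamma G_0'}{\sigma}
=\Big(\frac12-\frac1\beta\Big)\Big(\frac1\sigma-\frac z{\sigma^2}\Big),\\
G_2(z)&=\frac1\sigma\Big(\frac\beta{2\sigma^4}+\frac\beta2G_1^2+\gamma G_1'\Big)
=\frac{(2-\beta)^2(2z^2+\beta-2z\sigma)+2\beta^2}{4\beta\sigma^5}.
\end{align*}
Both expressions coincide with those of \cite{I}.

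\section{Higher orders and several cuts}

Itoi also formulates his algorithm for $s\ge1$ cuts, taking the expansion for
granted. We now recover this formal version, which does not need (B). Let
$\sigma(z)^2=\prod_{i=1}^{2s}(z-x_i)$ with $\sigma\sim z^s$, and let
$G_0=(V'-M\sigma)/\beta$, where $M$ has no zero on the cuts. Define $K$ by
(\ref{K}), with one small contour around each cut.

The loop equation of \cite{I} says that
\[
\frac\beta2G(w)^2+\frac\beta{2N^2}G(w,w)+\frac\gamma NG'(w)-V'(w)G(w)
\]
is a polynomial. Higher levels are obtained there with the loop insertion
operator, which adds an argument $z$ to each correlator and sends $V'(w)$ to
$-1/(w-z)^2$. At order $n$, with $(n,J)\ne(0,\emptyset)$, the resulting equation
for $\phi=G_n(\cdot,J)$ and $F=F_n(\cdot,J)$ is
\begin{equation}\label{lin}
M\sigma\phi-F\ \text{ extends holomorphically across the cuts.}
\end{equation}
One seeks $\phi$ holomorphic off the cuts and $O(z^{-2})$ at infinity.

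Apply $K$ to (\ref{lin}). Cauchy's formula gives
$K[F]=K[M\sigma\phi]=\phi-Q/\sigma$, where $Q$ is the polynomial part of
$\sigma\phi$ at infinity and has degree at most $s-2$. Conversely, moving the
contour in (\ref{K}) outwards across $z$ shows that $\sigma K[F]-F/M$ is
holomorphic near the cuts. Also $K[F]=O(z^{-s-1})$, so $K[F]+Q/\sigma$ is a
solution for every such $Q$. This proves the following.

\begin{proposition}
Suppose that $M$ has no zero on the $s$ cuts, and that $F$ is holomorphic in a
neighbourhood of the cuts with the cuts removed. The solutions of (\ref{lin})
that are holomorphic off the cuts and $O(z^{-2})$ at infinity are exactly
$K[F]+Q/\sigma$, with $Q$ a polynomial of degree at most $s-2$ ($Q=0$ if $s=1$).
\end{proposition}

For $s=1$ we recover the recursion of Theorem 1, and with it all the formulas of
Section 4. Condition (B) thus serves only to prove the expansion that \cite{I}
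assumes. The condition $M\ne0$ on the cut is implicit in the uniqueness asserted
there. Indeed, if $M(x_0)=0$ at a point of the cut, then $1/((z-x_0)\sigma(z))$
solves the homogeneous equation and has the required decay.

For $s\ge2$ we recover the special solution of \cite{I} and the $s-1$ zero modes
of Akemann \cite{Ak}. The loop equation leaves $Q$ free, and those papers choose
it by a further prescription. We make no asymptotic claim in this case, where
the true correlators in general oscillate with $N$ and have no expansion in
powers of $1/N$ \cite{BDE}.

\section{Summary}

For every $\beta>0$ and every regular one-cut polynomial potential, we have
proved that all wide connected correlators have a $1/N$-expansion, that its
coefficients obey the recursion (\ref{rec}), and that its leading terms are
universal. The only probabilistic input is the bound (\ref{rough}), obtained
from the conditional law of one eigenvalue. One integration by parts and one
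iteration turn it into the full expansion. For several cuts on which $M$ does
not vanish, the same kernel gives the general solution of the formal loop
equation at each order.

\begin{thebibliography}{99}
\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz and Yu. Makeenko,
Phys. Lett. B251 (1990) 517.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B402 (1993) 613.
\bibitem{ACKM} J. Ambj{\o}rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko,
Nucl. Phys. B404 (1993) 127.
\bibitem{B} C. W. J. Beenakker, Nucl. Phys. B422 (1994) 515.
\bibitem{I} C. Itoi, \emph{Universal wide correlators in non-gaussian
orthogonal, unitary and symplectic random matrix ensembles}, cond-mat/9611214.
\bibitem{E} B. Eynard, JHEP 0411 (2004) 031.
\bibitem{CE} L. Chekhov and B. Eynard, JHEP 0612 (2006) 026.
\bibitem{J} K. Johansson, Duke Math. J. 91 (1998) 151.
\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of $\beta$
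matrix models in the one-cut regime}, Commun. Math. Phys. 317 (2013) 447,
arXiv:1107.1167.
\bibitem{BPS} A. Boutet de Monvel, L. Pastur and M. Shcherbina,
J. Stat. Phys. 79 (1995) 585.
\bibitem{G} A. Guionnet, \emph{Asymptotics of Random Matrices and Related
Models: The Uses of Dyson--Schwinger Equations}, CBMS 130, AMS, 2019.
\bibitem{DLP} C. Dworaczek Guera, G. Lambert and L. Peilen, \emph{Mesoscopic
transition for $\beta$-ensembles at intermediary temperature}, arXiv:2609.25301.
\bibitem{Am} Y. Ameur, \emph{A localization theorem for the planar Coulomb gas
in an external field}, arXiv:1907.00923.
\bibitem{AMR} Y. Ameur, F. Marceca and J. L. Romero, arXiv:2205.15054.
\bibitem{Th} E. Thoma, arXiv:2501.02733.
\bibitem{Bl} H.-P. Blatt, J. Approx. Theory 69 (1992) 250.
\bibitem{To} V. Totik, \emph{Distribution of simple zeros of polynomials},
Acta Math. 170 (1993) 1.
\bibitem{Ak} G. Akemann, Nucl. Phys. B482 (1996) 403.
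\bibitem{BDE} G. Bonnet, F. David and B. Eynard, J. Phys. A33 (2000) 6739.
\end{thebibliography}

\end{document}
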